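\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\title{\textbf{One Minibatch, One Sample:\\ The Limits of Minibatching for Interpolation Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much minibatching can speed up noiseless least squares with Gaussian features of rank $m$ and condition number $\kappa$. A serial algorithm solves such a problem exactly in $m$ rounds. We prove that no algorithm that sees minibatch losses and gradients, even with unlimited memory and computation, improves on this by more than a factor of $1+o(1)+O\big(b/(\sqrt\kappa\log\frac1\epsilon)\big)$ with minibatches of size $b$. Minibatches much smaller than $\sqrt\kappa\log\frac1\epsilon$ therefore give asymptotically no speedup, and saving even one percent of the rounds multiplies the number of samples by $\Omega(\sqrt\kappa\log\frac1\epsilon)$. At high accuracy, the bound is tight up to constants for every $b$. It shows that the sample term in the guarantee of \citet{woodworth2021even} can be improved by a factor of $\sqrt\kappa$ on these problems, and no further until the number of rounds is of order $m$.
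\end{abstract}

\section{Introduction}

Minibatching trades samples per round for fewer rounds. In interpolation learning, where the minimum loss is zero, \citet{woodworth2021even} describe this trade in a very favorable way. For $H$-smooth convex losses with $\lambda$-quadratic growth, their method reduces the loss from $\Delta$ to $\epsilon$ in
\begin{equation}\label{eq:ws}
O\left(\left(\sqrt{\frac H\lambda}+\frac1b\cdot\frac H\lambda\right)\log\frac\Delta\epsilon\right)
\end{equation}
rounds of minibatch size $b$. They establish near-optimality by adding two separate lower bounds, one for exact gradients and one for arbitrary learning rules. The speedup is thus linear from $b=1$ until saturation, and averaging the gradients in a minibatch costs nothing.

The sample term in \eqref{eq:ws} comes from distributions with directions that the learner has not yet seen. On many problems, every direction is seen much earlier. Take their motivating example, underdetermined least squares, with Gaussian features of rank $m$. Here $H/\lambda=m\kappa$, where $\kappa$ is a condition number of the feature covariance, and yet $m$ samples determine the solution set exactly. How far can \eqref{eq:ws} be improved on such problems?

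Adding the two obstacles again would suggest about $\sqrt\kappa+m/b$ rounds. We show that they \emph{multiply}, and that the only way around the product is to spend essentially one round per dimension, as the serial algorithm does. The optimal speedup is flat at first, then linear, and then flat again.

\subsubsection*{Our contributions}

In Section \ref{sec:lower}, we prove a lower bound for every randomized algorithm that uses minibatch losses and gradients, including algorithms that choose their minibatch sizes adaptively. It remains informative up to $(1-\delta)m$ rounds for every fixed $\delta>0$. The proof rests on an exact description of what such an algorithm knows. A minibatch gradient is equivalent to a \emph{single} sample from a tilted distribution, and once one extra scalar per round is revealed, the posterior over the hard instance stays Gaussian.

In Section \ref{sec:optimality}, we compare the bound with two existing upper bounds, from elimination and from the accelerated method of \citet{liu2020accelerating}. It matches the first up to a factor of $1+o(1)$ for small minibatches. It matches the exponent of the second up to a factor of $3+o(1)$ when $b$ and the number of rounds are $o(m)$.

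In Section \ref{sec:speedup}, we deduce the optimal parallelization speedup and the number of samples that any speedup costs. We also extend the lower bound to objectives without a growth condition.

\section{Setting and Background}

We minimize $L(w)=\E\,\ell(w;(x,y))$ for the square loss $\ell(w;(x,y))=\frac12(\inner wx-y)^2$, over the following class of problems.

\begin{assumption}\label{ass:class}
The features are $x\sim\cN(0,\Sigma)$ in $\R^{2m}$, and $y=\inner{w^*}{x}$ for some $w^*$. The matrix $\Sigma$ has rank $m$ and trace at most $H$, its nonzero eigenvalues lie in $[\lambda,5H/m]$, and $L(0)\le\Delta$.
\end{assumption}

The minimum loss is $L^*=0$. If $W^*$ is the set of minimizers, then $L(w)\ge\frac\lambda2\dist(w,W^*)^2$, which is the growth condition of \citet{woodworth2021even}. We write
\[
\kappa=\frac{H}{m\lambda}\qquad\text{and}\qquad \bar b=\frac{bm}{b+m}.
\]
So $\kappa$ bounds the ratio of the average nonzero eigenvalue to the smallest, and $\bar b$ is within a factor of two of $\min\{b,m\}$.

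An algorithm proceeds in $T$ rounds. In round $t=0,\dots,T-1$, it chooses any point $w_t$ and any minibatch size $b_t\ge1$, and it receives
\[
\frac1{b_t}\sum_{i=1}^{b_t}\ell(w_t;(x^i,y^i))\qquad\text{and}\qquad\frac1{b_t}\sum_{i=1}^{b_t}\nabla\ell(w_t;(x^i,y^i))
\]
for fresh i.i.d.\ examples. It then outputs any point $\hat w$. It may be randomized, it knows $m,H,\lambda,\Delta$, and its memory and computation are unrestricted. This is the model of \citet{woodworth2021even}, strengthened by loss values and adaptive minibatch sizes. The parallel runtime is $T$ and the number of samples is $n=\sum_t b_t$. Throughout, $c$ and $C$ are positive universal constants whose values may differ between statements.

Gaussian features are unbounded, so the individual losses are not uniformly smooth, but this is immaterial for the lower bound. Write $x=\Sigma^{1/2}z$ with $z$ standard normal on the range of $\Sigma$, and condition on $\nrm z^2\le2m$. Every loss is then $10H$-smooth, and for large $m$ both $\Sigma$ and $L$ are multiplied by the same scalar in $[\frac12,1]$. A run with at most $n$ samples changes with probability at most $n(2/e)^{m/2}$. Hence, for $n\le e^{cm}$, our lower bounds also hold under the exact assumptions of \citet{woodworth2021even}, with different constants.

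\subsection*{Related Work}

\citet{jain2018accelerating} showed that SGD for least squares can be accelerated when the \emph{statistical condition number}, which is $m+2$ for Gaussian features, is smaller than $H/\lambda$. They also asked for a matching lower bound. \citet{liu2020accelerating} analyzed a minibatch version, and \citet{varre2022accelerated} treated the case without a growth condition. \citet{garg2026perfect} obtain \eqref{eq:ws} for quadratics using classical momentum, up to a logarithmic factor.

Lower bounds on the tradeoff between minibatch size and rounds have been proved for particular momentum methods. \citet{kidambi2018insufficiency} treat the stochastic heavy ball method, and \citet{morwani2026compute} treat heavy ball and accelerated SGD at general minibatch sizes. The finite-sum lower bounds of \citet{woodworth2016tight} apply to general algorithms, but their components have Hessians of high rank, so they do not cover linear models. For least squares and general minibatch algorithms, the only bounds we know of are the two separate ones, on the number of samples and on the number of exact gradients.

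The complexity of randomized algorithms with exact gradients is well understood \citep{simchowitz2018randomized,derezinski2026matrix,shamir2026simple}. The closest work to ours is that of \citet{braverman2020gradient}. They use a Wishart matrix to show that nearly linearly many exact gradients in the dimension are needed when the condition number is about the square of the dimension. Their key observation is that, after exact matrix-vector products, the unexplored part of a Wishart matrix is again Wishart. We take the Wishart instance from them, and Lemma \ref{lem:posterior} is a minibatch counterpart of their observation. Restoring conjugacy with an auxiliary gamma variable is a standard device in Bayesian computation \citep[e.g.][]{caron2012efficient}.

Finally, \citet{sharan2019memory} and \citet{openai2026memory} prove sample lower bounds for noiseless regression with isotropic features and bounded memory. The obstacle we study is different. After $0.99m$ rounds, our algorithms have stored more real numbers than it takes to write down the entire hard instance.

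\section{A Lower Bound for Every Minibatch Algorithm}\label{sec:lower}

\begin{theorem}\label{thm:main}
Let $\kappa\ge C$ and $T\le m-C$, and let $\delta=1-T/m$. For any algorithm that uses $T$ rounds, there is a problem satisfying Assumption \ref{ass:class} on which, with probability at least $3/4$,
\begin{equation}\label{eq:general}
L(\hat w)\ge c\,\delta^C\Delta\exp\left(-\frac3{\sqrt\kappa}\sum_{t=0}^{T-1}\frac{m\,b_t}{(m-t)(m-t+b_t)}\right).
\end{equation}
In particular, if every minibatch has size $b$, then with probability at least $3/4$,
\begin{equation}\label{eq:fixed}
L(\hat w)\ge c\,\delta^C\Delta\exp\left(-\frac{3\bar b}{\sqrt\kappa}\cdot\frac T{m-T}\right).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}, and we outline it here. Append the negated label to the features, and write $v=(w,1)$. The hard instance draws examples $A^\top z$ with $z\sim\cN(0,I_m)$, where $A$ is a fixed $m\times(m+k+1)$ Gaussian matrix and $k\approx m/\sqrt\kappa$. Then $L(w)=\frac12\nrm{Av}^2$, and the algorithm must find an approximate null vector of $A$.

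A minibatch gradient at $v$ has the same distribution as the summed gradient of just \emph{one} example, drawn with its density tilted by the $(b-1)$th power of the absolute residual. Each round therefore exposes only one row of $A$, in a suitable basis. The tilt carries additional information through its normalizing constant $\nrm{Av}^{-(b-1)}$. This constant is a mixture of the Gaussian factors $e^{-\tau\nrm{Av}^2/2}$, so we reveal the mixing variable $\tau$. The $N=m-t$ unexposed rows then remain exactly i.i.d.\ Gaussian, with a covariance that has shrunk in the queried directions.

Each round has two effects. The covariance of the unexposed rows shrinks along $v$ by a fraction of about $b/(b+N)$, which makes small residuals easier to achieve. The exposed row is unusually well aligned with $v$, which makes them harder to achieve. For a square matrix these effects cancel to first order. With $k$ extra columns, a fraction of about $k/N$ of the gain survives. This gives the progress $kb/(N(N+b))$ per round that appears in \eqref{eq:general}.

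\section{The Optimality of the Lower Bound}\label{sec:optimality}

Two existing methods complement Theorem \ref{thm:main}. The first is elimination, and the second is the MaSS algorithm of \citet{liu2020accelerating}. We verify both guarantees in Appendix \ref{app:upper}.

\begin{proposition}\label{prop:upper}
Under Assumption \ref{ass:class}, for every minibatch size $b\ge1$:
\begin{enumerate}
\item[(i)] there is an algorithm that finds an exact minimizer in $m$ rounds, almost surely;
\item[(ii)] $T$ rounds of MaSS guarantee
\[
\E L(\hat w)\le10\kappa\Delta\exp\left(-\frac{bT}{\sqrt\kappa\,(m+3b+3)}\right).
\]
\end{enumerate}
\end{proposition}

Part (i) shows that the restriction $T<m$ in Theorem \ref{thm:main} is necessary. When $b$ and $T$ are $o(m)$, the exponent in part (ii) is $(1-o(1))\,n/(m\sqrt\kappa)$, and the exponent in \eqref{eq:fixed} is $3+o(1)$ times this. So in this range, storing and processing every past gradient cannot improve the exponent of a simple momentum method by more than a factor of about three.

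Since $H/\lambda=m\kappa$, the sample term of \eqref{eq:ws} is $m\kappa/b$, ignoring the logarithm. It can be improved to $m\sqrt\kappa/b$. It cannot be brought down to the statistical limit $m/b$, or to anything in between, by an algorithm that uses at most $0.99m$ rounds.

\section{The Minibatch Parallelization Speedup}\label{sec:speedup}

Let $T^*(b,\epsilon)$ be the fewest rounds in which some algorithm with minibatch size $b$ attains $L(\hat w)\le\epsilon$ with probability at least $1/2$ on every problem satisfying Assumption \ref{ass:class}. We measure the speedup by $m/T^*$, relative to the serial algorithm of Proposition \ref{prop:upper}(i). The corollaries in this section are proved in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:speedup}
Let $0<\delta\le\frac12$, $m\ge C/\delta$, $\kappa\ge C$, and $\epsilon\le\delta^C\Delta$. Then for every $b\ge1$,
\[
\max\left\{1,\ \frac{\bar b}{4\sqrt\kappa\log\frac{20\kappa\Delta}\epsilon}\right\}
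\le\frac m{T^*(b,\epsilon)}\le
\max\left\{\frac1{1-\delta},\ 1+\frac{4\bar b}{\sqrt\kappa\log\frac\Delta\epsilon}\right\}.
\]
\end{corollary}

When also $\epsilon\le\Delta/\kappa$, the two sides agree up to a constant factor, so
\[
T^*(b,\epsilon)=\Theta\left(\min\left\{m,\ \sqrt\kappa\left(1+\frac mb\right)\log\frac\Delta\epsilon\right\}\right).
\]
There are three regimes. Up to $b\approx\sqrt\kappa\log\frac\Delta\epsilon$, minibatching is useless. From there up to $b\approx m$, the speedup is linear. Beyond that, it saturates.

In the first regime we also obtain the leading constant. If $m\to\infty$, $\epsilon/\Delta\to0$, and $b=o(\sqrt\kappa\log\frac\Delta\epsilon)$, then
\[
T^*(b,\epsilon)=(1-o(1))\,m.
\]
For example, let $\kappa=m$, $b=\lceil\sqrt m\rceil$, and $\epsilon=\Delta/m$. The first $\sqrt m$ minibatches contain enough examples to determine the solution set, and $O(\sqrt m\log m)$ exact gradients would reach error $\epsilon$. Nevertheless, every algorithm needs $(1-o(1))m$ rounds, just as it does with one example per round.

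Varying the minibatch size does not avoid this cost.

\begin{corollary}\label{cor:samples}
Under the conditions of Corollary \ref{cor:speedup}, suppose an algorithm uses at most $(1-\delta)m$ rounds and at most $n$ samples, and attains $L(\hat w)\le\epsilon$ with probability at least $1/2$ on every problem satisfying Assumption \ref{ass:class}. Then
\[
n\ge\frac{\delta^2}4\,m\sqrt\kappa\,\log\frac\Delta\epsilon.
\]
\end{corollary}

By contrast, $n=m$ samples suffice when $m$ rounds are allowed.

Finally, \citet{woodworth2021even} also treat objectives with no growth condition and a minimizer of norm at most $B$. When $L^*=0$, their rate is $HB^2/T^2+HB^2/(bT)$. Theorem \ref{thm:main} limits improvements here too.

\begin{corollary}\label{cor:convex}
Let $m\ge C$ and $1\le T\le m/2$. For any algorithm that uses $T$ minibatches of size $b$, there is a noiseless Gaussian problem of rank $m$, with $\tr\Sigma\le H$ and a minimizer of norm at most $B$, on which with probability at least $3/4$,
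\[
L(\hat w)\ge c\,HB^2\min\left\{\frac1m,\ \frac m{(bT)^2}+\frac1{mT^2}\right\}.
\]
\end{corollary}

The term $HB^2m/n^2$ has the form of the guarantee that \citet{varre2022accelerated} prove for $b=1$. Corollary \ref{cor:convex} shows that it is unavoidable for minibatch methods even when $n$ is far larger than the dimension.

\section{Conclusion}

Once samples stop being the bottleneck, the complexity of minibatch interpolation learning is no longer the sum of a deterministic term and a statistical term. For Gaussian least squares, it is the smaller of their product and the rank. Averaging a minibatch discards so much information that small minibatches give no speedup to any algorithm.

Several gaps remain. We do not know the exact constant in the linear regime. For $\epsilon>\Delta/\kappa$, the upper bound we quote has $\log(\kappa\Delta/\epsilon)$ where our lower bound has $\log(\Delta/\epsilon)$. Our hard instances are underdetermined, so they satisfy quadratic growth but not strong convexity. Finally, our model draws a fresh minibatch for every gradient, and it would be interesting to know how much of the flat regime survives when a minibatch can be reused.

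\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix an integer $k\ge1$ and let $D=m+k+1$. Let $A=[\,F\ \ {-\phi}\,]\in\R^{m\times D}$ have i.i.d.\ standard normal entries, where $F\in\R^{m\times(m+k)}$ and $\phi\in\R^m$. The problem $P_A$ has examples
\[
x=F^\top z,\qquad y=\inner\phi z,\qquad z\sim\cN(0,I_m).
\]
Almost surely $F$ has rank $m$, so $y=\inner{F^+\phi}{x}$. For $v=(w,1)$, the loss of an example is $\frac12\inner z{Av}^2$, and the expected loss is $L_A(w)=\frac12\nrm{Av}^2$.

If the rows of $Z\in\R^{b\times m}$ are the vectors $z$ of a minibatch, then the answer to the query $w$ is determined by
\begin{equation}\label{eq:answer}
A^\top Z^\top ZAv.
\end{equation}
Indeed, the first $m+k$ coordinates of this vector are $b$ times the minibatch gradient, and its inner product with $v$ is $2b$ times the minibatch loss. We will often use that $\E[1/\chi^2_j]=1/(j-2)$ for $j\ge3$.

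\subsection{What the algorithm knows}

\begin{lemma}\label{lem:tilt}
Let $r\in\R^m$ be nonzero, let $\hat r=r/\nrm r$, and let $Z\in\R^{b\times m}$ be standard Gaussian. Then $Z^\top Zr$ has the law of $\inner zr z$, where $z$ has density proportional to $|\inner z{\hat r}|^{b-1}e^{-\nrm z^2/2}$. Under this density, $\inner z{\hat r}^2\sim\chi^2_b$, the component of $z$ orthogonal to $r$ is an independent standard normal vector, and $\E zz^\top\preceq bI$.
\end{lemma}
\begin{proof}
Let $z=\pm Z^\top Zr/\nrm{Zr}$ with an independent uniform sign. Then $\inner zrz=Z^\top Zr$ and $\inner z{\hat r}=\pm\nrm{Z\hat r}$, which has density proportional to $|s|^{b-1}e^{-s^2/2}$. The matrix $Z(I-\hat r\hat r^\top)$ is independent of $Zr$, so the component of $z$ orthogonal to $r$ is standard normal and independent of $\inner z{\hat r}$. Finally, $\E zz^\top=I+(b-1)\hat r\hat r^\top$.
\end{proof}

We now generate the interaction in a way that reveals more than the algorithm sees. Let $T<m$. In round $t$, the algorithm chooses $v_t=(w_t,1)$ and $b_t$. Given $A$ and the past, draw $z_t$ as in Lemma \ref{lem:tilt} with $r=Av_t$, and independently draw
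\[
\tau_t\sim\chi^2_{b_t-1}\big/\nrm{Av_t}^2,
\]
with $\tau_t=0$ if $b_t=1$. Let $u_0,u_1,\dots$ be the Gram--Schmidt orthonormalization of $z_0,z_1,\dots$, and let $a_t=A^\top u_t$. Let $\cF_t$ be generated by the algorithm's internal randomness and by $(z_s,\tau_s,a_s)_{s<t}$.

By Lemma \ref{lem:tilt}, we may take \eqref{eq:answer} to be $\inner{A^\top z_t}{v_t}A^\top z_t$. Since $A^\top z_t$ is a known combination of $a_0,\dots,a_t$, this answer is $\cF_{t+1}$-measurable. Thus $v_t$ and $b_t$ are $\cF_t$-measurable, and $\hat w$ is $\cF_T$-measurable. Define
\[
N_t=m-t,\qquad K_t=\Big(I+\sum_{s<t}\tau_sv_sv_s^\top\Big)^{-1},
\]
and let $R_t\in\R^{t\times D}$ have rows $a_0^\top,\dots,a_{t-1}^\top$. Complete $u_0,\dots,u_{t-1}$ to an $\cF_t$-measurable orthonormal basis of $\R^m$. In this basis, $A$ consists of $R_t$ and $N_t$ further rows, which we collect in a matrix $G_t$.

\begin{lemma}\label{lem:posterior}
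Given $\cF_t$, the rows of $G_t$ are i.i.d.\ $\cN(0,K_t)$.
\end{lemma}
\begin{proof}
This holds for $t=0$. Suppose it holds for $t$, condition on $\cF_t$, and drop the subscript $t$. Since $v\ne0$, we have $Av\ne0$ almost surely. Also $z$ has a density, so $u$ is almost surely well defined.

For $b\ge2$, the density of $(z,\tau)$ given $A$ is a constant depending only on $b$ and $m$, times
\[
\frac{|\inner z{Av}|^{b-1}}{\nrm{Av}^{b-1}}e^{-\nrm z^2/2}\ \cdot\ \nrm{Av}^{b-1}\tau^{(b-3)/2}e^{-\tau\nrm{Av}^2/2}.
\]
The powers of $\nrm{Av}$ cancel, and $\nrm{Av}^2=\nrm{Rv}^2+\nrm{Gv}^2$. So, given $(z,\tau)$, the law of $G$ is its previous law reweighted by
\[
e^{-\tau\nrm{Gv}^2/2}\cdot|\inner{A^\top z}v|^{b-1}.
\]
This is also true for $b=1$, when both factors equal one.

Reweighting by the first factor makes the rows of $G$ i.i.d.\ $\cN(0,(K^{-1}+\tau vv^\top)^{-1})=\cN(0,K_{t+1})$. This law is invariant under left rotations, so under it $a=A^\top u$ is independent of the remaining $N-1$ rows. The second factor depends on $G$ only through $a$. It therefore disappears when we condition on $a$.
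\end{proof}

\subsection{Two potentials}

Fix $\eta>0$, let $e_D$ be the last coordinate vector of $\R^D$, and define
\[
\Psi_t=e_D^\top\big(K_t+R_t^\top R_t/\eta\big)^{-1}e_D,\qquad
\Gamma_t=\tr\big(R_tK_t^{-1}R_t^\top\big)^{-1}.
\]
Initially $\Psi_0=1$ and $\Gamma_0=0$. The reciprocal of $\Psi_t$ will lower bound the loss of any output, and $\Gamma_t$ will control the growth of $\Psi_t$.

Lemmas \ref{lem:step}--\ref{lem:psi} concern one round with $N=N_t\ge4$. In them, all expectations are conditional on $\cF_t$, we drop the subscript $t$, and primes denote time $t+1$. We change coordinates, multiplying the rows of $A$ and the vector $e_D$ by $K^{-1/2}$, and multiplying query points by $K^{1/2}$. This preserves $Av$, $\Psi$, and $\Gamma$. Let $f$ be the image of $e_D$, and let $\hat v$ be the image of $v$ normalized to unit length. In the new coordinates, $G$ is standard Gaussian and
\[
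K=I,\qquad K'=I-\vartheta\hat v\hat v^\top,
\]
where $\vartheta\in[0,1)$ is determined by $\tau$. We regard $u$ as a unit vector in the $N$-dimensional space of unexposed rows, and write
\[
\gamma=G\hat v\sim\cN(0,I_N),\qquad s=\inner u\gamma.
\]
The pair $(z,\tau)$ depends on $G$ only through $\gamma$. Therefore the new row is
\begin{equation}\label{eq:row}
a=s\hat v+\xi,\qquad\text{where $\xi\sim\cN(0,I-\hat v\hat v^\top)$ is independent of $(\gamma,z,\tau)$.}
\end{equation}

\begin{lemma}\label{lem:step}
For any $\cF_t$-measurable $p\in\R^D$ and $M\ge N-1$,
\begin{align}
\E\big[\inner ap^2+(N-1)\,p^\top K'p\big]&=N\nrm p^2,\label{eq:mart}\\
\E\,\frac1{1-\vartheta+s^2/M}&\le\frac{N-1}{N-2}\left(1+\frac{(M-N+1)\,b}{(N-1)(N-3+b)}\right).\label{eq:inverse}
\end{align}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:posterior} at time $t+1$,
\begin{equation}\label{eq:condnorm}
\E\big[\nrm{Gp}^2\,\big|\,\cF_{t+1}\big]=\inner ap^2+(N-1)\,p^\top K'p.
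\end{equation}
Taking expectations gives \eqref{eq:mart}.

With $p=\hat v$, equation \eqref{eq:condnorm} says that $1-\vartheta=\E[\nrm\gamma^2-s^2\mid\cF_{t+1}]/(N-1)$. Let $\rho=s^2/\nrm\gamma^2\in[0,1]$. We use the convexity of $x\mapsto1/x$ twice, first conditionally on $\cF_{t+1}$ and then pointwise:
\begin{equation}\label{eq:jensen}
\E\,\frac1{1-\vartheta+s^2/M}
\le\E\,\frac{\nrm\gamma^{-2}}{\frac{1-\rho}{N-1}+\frac\rho M}
\le\E\,\frac{N-1+\rho\,(M-N+1)}{\nrm\gamma^2}.
\end{equation}

It remains to bound $\E[\rho\mid A]$. Given $A$, the projection of $Av$ onto the unexposed space is parallel to $\gamma$. So the $N-1$ directions of that space orthogonal to $\gamma$ are also orthogonal to $Av$. By Lemma \ref{lem:tilt}, the coordinates of $z$ in these directions are standard normal. They are independent of the coordinate $z_\gamma$ of $z$ along $\gamma$, and $\E[z_\gamma^2\mid A]\le b$. Hence $\rho=X/(1+X)$, where $X=z_\gamma^2/\chi^2_{N-1}$ satisfies $\E[X\mid A]\le b/(N-3)$. By concavity,
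\[
\E[\rho\mid A]\le\frac b{N-3+b}.
\]
Substituting this and $\E\nrm\gamma^{-2}=1/(N-2)$ into \eqref{eq:jensen} proves \eqref{eq:inverse}.
\end{proof}

\begin{lemma}\label{lem:gamma}
Almost surely $R'$ has full row rank, and $\E[(N-1)(1+\Gamma')]\le N(1+\Gamma)$.
\end{lemma}
\begin{proof}
By induction, $R$ has full row rank. The formula for minimum-norm solutions gives
\[
\Gamma=\sum_{j=1}^t\min\{p^\top Kp:\ Rp=e_j\},
\]
and likewise for $\Gamma'$. Let $p_1,\dots,p_t$ be the minimizers. Since $K=I$, they are orthogonal to $\ker R$.

Let $V=\ker R\cap\hat v^\perp$, which has dimension at least $N+k$, and let $\zeta$ be the projection of $a$ onto $V$. By \eqref{eq:row}, $\zeta$ is standard normal on $V$. It is independent of each $\inner a{p_j}$, because $V$ is orthogonal to both $\hat v$ and $p_j$. In particular, $\zeta\ne0$ almost surely, so $R'$ has full row rank, and $\E\nrm\zeta^{-2}\le1/(N-1)$.

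The vectors
\[
p_j-\inner a{p_j}\frac\zeta{\nrm\zeta^2}\quad(j\le t)\qquad\text{and}\qquad\frac\zeta{\nrm\zeta^2}
\]
are feasible for the $t+1$ minimization problems that define $\Gamma'$. Since $K'\zeta=\zeta$ and $\zeta\perp p_j$,
\[
\Gamma'\le\frac1{\nrm\zeta^2}+\sum_{j=1}^t\left(p_j^\top K'p_j+\frac{\inner a{p_j}^2}{\nrm\zeta^2}\right).
\]
Taking expectations and applying \eqref{eq:mart} gives $\E\Gamma'\le(1+N\Gamma)/(N-1)$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:psi}
We have $\E\Psi'\le\Theta\,\Psi$, where
\[
\Theta=\frac{N-1}{N-2}\left(1+\frac{\big(k+3+\eta(1+\Gamma)\big)\,b}{(N-1)(N-3+b)}\right).
\]
\end{lemma}
\begin{proof}
Let $Q=(I+R^\top R/\eta)^{-1}$, so that $0\prec Q\preceq I$ and $\Psi=f^\top Qf$. The matrix $Q$ has $D-t=N+k+1$ eigenvalues equal to one. Its other eigenvalues are $\eta/(\eta+\sigma_i^2)\le\eta/\sigma_i^2$, where the $\sigma_i$ are the singular values of $R$. Therefore
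\begin{equation}\label{eq:M}
1+\eta+\tr Q\le M:=N+k+2+\eta(1+\Gamma).
\end{equation}
Define
\[
\omega=\sqrt{\hat v^\top Q\hat v}\in(0,1],\qquad p=Q\hat v/\omega,\qquad Q_\perp=Q-pp^\top,\qquad h=\inner fp.
\]
Then $Q_\perp\succeq0$ by Cauchy--Schwarz, and
\[
Q_\perp\hat v=0,\qquad\inner p{\hat v}=\omega,\qquad\nrm p\le1,\qquad\Psi=f^\top Q_\perp f+h^2.
\]
Let $q=1-\vartheta\omega^2$. The Sherman--Morrison formula gives $(K'+R^\top R/\eta)^{-1}=Q_\perp+pp^\top/q$. Applying it once more for the new row,
\[
\Psi'=\min_{\beta\in\R}\left\{(f-\beta a)^\top Q_\perp(f-\beta a)+\frac{\inner{f-\beta a}p^2}q+\eta\beta^2\right\}.
\]

We take $\beta$ to be a function of $(s,\vartheta)$ alone and average over $\xi$ in \eqref{eq:row}. The first term has mean $f^\top Q_\perp f+\beta^2\tr Q_\perp$. The numerator of the second has mean
\[
(h-\beta s\omega)^2+\beta^2(\nrm p^2-\omega^2),
\]
and $\nrm p^2-\omega^2\le1-\omega^2\le q$. Using \eqref{eq:M} and choosing the best such $\beta$,
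\[
\E[\Psi'\mid s,\vartheta]
\le f^\top Q_\perp f+\min_\beta\left\{\frac{(h-\beta s\omega)^2}q+M\beta^2\right\}
=f^\top Q_\perp f+\frac{h^2}{q+s^2\omega^2/M}.
\]
The last denominator equals $(1-\omega^2)\cdot1+\omega^2(1-\vartheta+s^2/M)$. By convexity and \eqref{eq:inverse}, the expectation of its reciprocal is at most $1-\omega^2+\omega^2\Theta\le\Theta$. Since $\Theta\ge1$, we conclude that $\E\Psi'\le f^\top Q_\perp f+\Theta h^2\le\Theta\Psi$.
\end{proof}

We return to the original coordinates.

\begin{lemma}\label{lem:core}
Let $T\le m-4$ and $0<\eta\le(m-T)/50$. For any algorithm that uses $T$ rounds on $P_A$, with probability at least $0.94$ over $A$ and the run,
\[
L_A(\hat w)\ge\frac{\eta\,(m-T)}{200\,m}\exp\left(-\Big(k+3+\frac{50\eta m}{m-T}\Big)\sum_{t=0}^{T-1}\frac{b_t}{(N_t-1)(N_t-3+b_t)}\right).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:gamma}, $N_t(1+\Gamma_t)$ is a nonnegative supermartingale that starts at $m$. By the maximal inequality, with probability at least $0.98$,
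\[
1+\Gamma_t\le\frac{50m}{m-T}\qquad\text{for all }t\le T.
\]
Each $\Theta_t$ is $\cF_t$-measurable, so by Lemma \ref{lem:psi}, $\Psi_t/\prod_{s<t}\Theta_s$ is a nonnegative supermartingale that starts at $1$. Thus $\Psi_T\le50\prod_{t<T}\Theta_t$ with probability at least $0.98$. Also,
\[
\prod_{t<T}\frac{N_t-1}{N_t-2}=\frac{m-1}{m-T-1}\le\frac{2m}{m-T}.
\]

Let $v=(\hat w,1)$. By Lemma \ref{lem:posterior}, $\nrm{Av}^2=\nrm{R_Tv}^2+Y\,v^\top K_Tv$ with $Y\sim\chi^2_{m-T}$. The Chernoff bound gives $\Pr[Y<(m-T)/50]\le(e/50)^{(m-T)/2}\le0.02$. When $Y\ge\eta$,
\[
2L_A(\hat w)=\nrm{Av}^2\ge\eta\,v^\top\big(K_T+R_T^\top R_T/\eta\big)v\ge\frac{\eta\inner{e_D}v^2}{\Psi_T}=\frac\eta{\Psi_T},
\]
where the last inequality is Cauchy--Schwarz. Combining the three events and using $1+x\le e^x$ completes the proof.
\end{proof}

\subsection{Completing the proof}

We use four standard facts about the $m\times(m+k)$ Gaussian matrix $F$. For $k\ge4$, $\theta\ge1$, and $\sigma>0$,
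\begin{gather*}
\E\nrm{F^+}_F^2=\frac m{k-1},\qquad
\Pr\left[\nrm{F^+}\ge\frac{e\sqrt{m+k}}{k+1}\,\theta\right]\le\theta^{-k},\\
\Pr\left[\nrm F\ge\sqrt m+\sqrt{m+k}+\sigma\right]\le e^{-\sigma^2/2},\qquad
\nrm F_F^2\sim\chi^2_{m(m+k)}.
\end{gather*}
The first two are Propositions 10.2 and 10.4 of \citet{halko2011finding}, and the third is Theorem II.13 of \citet{davidson2001local}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set
\[
k=1000+\left\lfloor\frac{2.8\,m}{\sqrt\kappa}\right\rfloor,\qquad
T_0=\left\lfloor\frac{\delta m}k\right\rfloor,\qquad
\eta=10^{-4}\delta k.
\]
For a large enough constant $C$, we have $k\le m/100$ and $\delta m\ge3000$. Also $T_0\le\delta m/1000$.

\paragraph{The spectrum.}
Apply the facts above with $\theta=1.005$ and $\sigma=0.2\sqrt m$, and apply Markov's inequality to $\E\nrm{F^+\phi}^2=m/(k-1)$. With probability at least $0.96$,
\begin{equation}\label{eq:good}
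\nrm{F^+}\le\frac{2.75\sqrt m}k,\qquad\nrm F^2\le5m,\qquad\nrm F_F^2\le1.02\,m^2,\qquad\nrm{F^+\phi}^2\le\frac{50m}{k-1}.
\end{equation}
Let $\alpha^2=H/(1.02\,m^2)$. On the event \eqref{eq:good}, $\Sigma=\alpha^2F^\top F$ has rank $m$, trace at most $H$, and norm at most $5H/m$. Since $k\ge2.8m/\sqrt\kappa$, its smallest nonzero eigenvalue is at least
\[
\frac{Hk^2}{1.02\cdot2.75^2\,m^3}\ge\frac H{m\kappa}=\lambda.
\]

\paragraph{The starting point.}
The value $L_A(0)$ is too large to give the prefactor in \eqref{eq:general}, so we move the origin. On the event \eqref{eq:good}, $L_A$ is $5m$-smooth. Hence $T_0$ steps of accelerated gradient descent from zero with exact gradients \citep[Theorem 2.2.2]{nesterov2004introductory} reach a loss of at most
\[
\frac{4\cdot5m\cdot\nrm{F^+\phi}^2}{(T_0+2)^2}\le\frac{1002\,k}{\delta^2}.
\]
Run these steps with minibatches of size $b_{\mathrm{init}}$ instead, and call the result $w_{\mathrm{init}}$. For each $A$, it converges in probability to the exact iterate as $b_{\mathrm{init}}\to\infty$. So we can fix a finite $b_{\mathrm{init}}$ such that, with probability at least $0.95$, \eqref{eq:good} holds and
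\begin{equation}\label{eq:warm}
L_A(w_{\mathrm{init}})\le\Delta_0:=2000\,k/\delta^2.
\end{equation}

Let $\nu>0$ satisfy $\alpha^2\nu^2=\Delta/\Delta_0$, and consider the problem with examples
\[
x=\alpha F^\top z,\qquad y=\alpha\nu\inner{\phi-Fw_{\mathrm{init}}}z,
\]
with $x$ padded by zeros to dimension $2m$. Ignoring the padded coordinates, the loss of an example at $w$ is $\Delta/\Delta_0$ times its loss in $P_A$ at $w_{\mathrm{init}}+w/\nu$. When \eqref{eq:good} and \eqref{eq:warm} hold, this problem satisfies Assumption \ref{ass:class}. Computing $w_{\mathrm{init}}$ and then running the given algorithm on this problem is an algorithm for $P_A$ with $T+T_0$ rounds. We apply Lemma \ref{lem:core} to it.

\paragraph{The exponent.}
Since $m-T-T_0\ge0.999\,\delta m$, the conditions of Lemma \ref{lem:core} hold, and
\[
k+3+\frac{50\eta m}{m-T-T_0}\le1.01\,k.
\]
The first $T_0$ rounds contribute at most $T_0/(m-T_0-1)\le2/k$ to the sum in the lemma. In round $t$ of the given algorithm, the number $N$ of unexposed rows satisfies $N-3=m-t-T_0-3\ge0.998\,(m-t)$. So these rounds contribute at most $1.01\,S$, where
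\[
S=\sum_{t=0}^{T-1}\frac{b_t}{(m-t)(m-t+b_t)}\le\sum_{t=0}^{T-1}\frac1{m-t}\le\log\frac1\delta.
\]
The magnitude of the exponent is therefore at most
\[
1.03\,kS+3\le\frac{3m}{\sqrt\kappa}\,S+1030\log\frac1\delta+3.
\]
The prefactor in the lemma is at least $c\,\delta^2k$, and we multiply it by $\Delta/\Delta_0=\delta^2\Delta/(2000k)$. This gives \eqref{eq:general}.

Thus, with probability at least $0.89$, the problem satisfies Assumption \ref{ass:class} and \eqref{eq:general} holds. By averaging, there is a fixed pair $(A,w_{\mathrm{init}})$ whose problem satisfies Assumption \ref{ass:class} and for which \eqref{eq:general} holds with probability at least $0.89>3/4$.

Finally, if $b_t=b$ for all $t$, then
\[
S\le\int_{m-T}^m\frac{b\,dN}{N(N+b)}=\log\left(1+\frac{bT}{(m-T)(m+b)}\right)\le\frac{\bar b}m\cdot\frac T{m-T},
\]
which gives \eqref{eq:fixed}.
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

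\begin{proof}
(i) Let $\hat L_t$ and $g_t$ be the minibatch loss and gradient at $w_t$. The vector $g_t$ lies in the range of $\Sigma$, and every $w\in W^*$ satisfies the linear equation
\[
\inner{g_t}{w_t-w}=2\hat L_t.
\]
In each round, query a point that satisfies all earlier equations. If $\hat L_t=0$, then almost surely $L(w_t)=0$, and we output $w_t$. Otherwise $w_t$ violates the new equation. The new equation is consistent with the earlier ones, so $g_t$ is linearly independent of the earlier gradients. After $m$ such rounds, the gradients span the range of $\Sigma$, and the solution set of the equations is $W^*$.

(ii) Suppose the nonzero eigenvalues of $\Sigma$ lie in $[\lambda,\Lambda]$, and that
\[
\E[\nrm x^2xx^\top]\preceq L_1\Sigma,\qquad\E[(x^\top\Sigma^+x)\,xx^\top]\preceq\tilde\kappa\Sigma.
\]
Let $L_b=(L_1+(b-1)\Lambda)/b$ and $\tilde\kappa_b=(\tilde\kappa+b-1)/b$. Theorem 2 of \citet{liu2020accelerating}, with their recommended parameters and both sequences started at zero, gives
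\[
\E\dist(w_T,W^*)^2\le2\left(1-\sqrt{\frac\lambda{L_b\tilde\kappa_b}}\right)^T\dist(0,W^*)^2.
\]
For Gaussian features we may take $\Lambda=5H/m$, $L_1=H+2\Lambda$, and $\tilde\kappa=m+2$. Then
\[
\sqrt{\frac{L_b\tilde\kappa_b}\lambda}=\frac{\sqrt{\kappa\,(m+5b+5)(m+b+1)}}b\le\frac{\sqrt\kappa\,(m+3b+3)}b.
\]
The claim follows from $L(w)\le\frac\Lambda2\dist(w,W^*)^2$ and $\dist(0,W^*)^2\le2\Delta/\lambda$.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

In this appendix, $c_1$ and $C_1$ denote the constants of Theorem \ref{thm:main}. Since $\delta\le\frac12$, we can choose $C\ge C_1$ in Corollaries \ref{cor:speedup} and \ref{cor:samples} so that $\epsilon\le\delta^C\Delta$ implies
\begin{equation}\label{eq:slack}
\log\frac{c_1\delta^{C_1}\Delta}\epsilon\ge\frac34\log\frac\Delta\epsilon.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:speedup}]
Proposition \ref{prop:upper}(i) gives $T^*\le m$. Since $(m+3b+3)/b\le3m/\bar b$, part (ii) and Markov's inequality give
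\[
T^*\le\left\lceil\frac{3m\sqrt\kappa}{\bar b}\log\frac{20\kappa\Delta}\epsilon\right\rceil\le\frac{4m\sqrt\kappa}{\bar b}\log\frac{20\kappa\Delta}\epsilon.
\]
This proves the left inequality.

The right inequality is immediate if $T^*>(1-\delta)m$. Otherwise Theorem \ref{thm:main} applies, and the right side of \eqref{eq:fixed} must be at most $\epsilon$. By \eqref{eq:slack},
\[
\frac{3\bar b}{\sqrt\kappa}\cdot\frac{T^*}{m-T^*}\ge\frac34\log\frac\Delta\epsilon,
\]
and rearranging completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:samples}]
We have $m-t\ge\delta m$ in every round, so the magnitude of the exponent in \eqref{eq:general} is at most $3n/(\delta^2m\sqrt\kappa)$. By \eqref{eq:slack}, this must be at least $\frac34\log\frac\Delta\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
Apply \eqref{eq:fixed} with
\[
\sqrt\kappa=\sqrt{C_1}+\frac{\bar bT}m,\qquad\lambda=\frac H{m\kappa},\qquad\Delta=\frac{\lambda B^2}2.
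\]
By quadratic growth, the minimum-norm minimizer has squared norm at most $2\Delta/\lambda=B^2$. Since $T\le m/2$, we have $1-T/m\ge\frac12$, and the magnitude of the exponent is at most $6$. Hence, with probability at least $3/4$,
\[
L(\hat w)\ge\frac{c\,HB^2}{m}\min\left\{1,\ \frac{m^2}{\bar b^2T^2}\right\}.
\]
The claim follows because $m^2/\bar b^2=(1+m/b)^2\ge1+m^2/b^2$.
\end{proof}

\end{document}
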